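# Inductive Bias in Similarity Measures Tuned to a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Griffiths and Bridge asked how much a case-based learner can gain from prior knowledge held in its similarity measure. We study this question for their learner $CB1(\sigma)$, which stores every case and classifies by the nearest one. The measure is chosen optimally for a known prior over targets and example distributions. It need not be symmetric or simple, but it cannot depend on the stored cases.

We first show that such a measure cannot express a very simple bias. For decision stumps on two $N$-bit attributes, there are priors under which every measure needs $\Omega(N^{1/6})$ cases to reach expected error below $1/200$. On two real attributes, therefore, no sample size suffices for all priors. For rectangles, this impossibility extends to $k$-nearest-neighbour and kernel-weighted voting.

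We then show that tuning still helps greatly at finite precision. At fixed accuracy, $N^{O(\log N)}$ cases suffice for stumps under every prior, whereas one measure serving all priors needs exponentially many. The bound remains quasi-polynomial for decision trees of polynomial size on any fixed number of attributes.

Finally, we prove the existence of concept spaces of VC dimension at most two, on $n$ examples, which a tuned measure learns from $\mathrm{poly}(\log n,1/\epsilon)$ cases. Linear classifiers for these spaces need $\Omega(n^{1/3})$ features, even when the features are tuned to the prior. Similarity measures and feature maps are thus incomparable as carriers of inductive bias.

## 1 Introduction

Wess and Globig [WG94] identified the similarity measure as the inductive bias of a case-based reasoner. Griffiths and Bridge [GB95] set out to find the most that this bias could contribute. They compared a measure that knows nothing with one that is told which attributes the target uses. Between these extremes lies the usual situation of a designer, who knows which kinds of task occur but does not know the next one.

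This paper examines that situation with no limit on the designer's knowledge or resources. We give the designer an exact prior over tasks, as in Baxter's model of bias learning [Bax00], and allow any measure. Our lower bounds therefore cover every method that learns a measure from earlier tasks and then freezes it, including the basic form of matching networks [VBL+16].

Earlier PAC analyses of instance-based learning use a given metric and restrict the distribution or the target's boundary [AA91]. Baxter [Bax97] derived an optimal measure for tasks that share one example distribution. We allow the distribution to change with the task, as distribution-free learning requires.

The corresponding question for feature maps has been studied extensively [BES02] [AMY16] [KMS20]. Recent work separates fixed features from statistical query algorithms and from learned features in the distribution-free setting [Pat26] [Bar26]. Closest to our last result, Balcan, Blum and Srebro [BBS08] showed that similarity functions can outperform kernels under a fixed distribution, when a linear classifier is trained on the similarities. Our separation holds over all distributions and uses retrieval alone.

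Section 2 defines the model. Section 3 proves the lower bounds, and §4 constructs the quasi-polynomial measure. Section 5 compares similarity measures with feature maps, and §6 gives our conclusions.

## 2 Definitions

Let $X$ be a finite example space and $C$ a space of functions $X\to\{0,1\}$. A *similarity measure* is any function $\sigma:X\times X\to\mathbb R$. It is *definite* if $\sigma(x,x)>\sigma(x,y)$ whenever $y\ne x$. Logarithms are to base 2.

As in [GB95], $CB1(\sigma)$ stores its whole training sample. It classifies $x$ positively if and only if some stored positive case is strictly more similar to $x$ than every stored negative case.

**Definition 2.1 Tasks and environments.** *A task is a pair $\tau=(t,\mu)$, where $t\in C$ and $\mu$ is a distribution on $X$. An environment is a finitely supported distribution over tasks.*

Write $er_m(\sigma,\tau)$ for the probability that $CB1(\sigma)$ misclassifies a fresh example after $m\ge1$ independent training examples.

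**Definition 2.2 Tuned error.** *The tuned error of $C$ is*
$$e_m(C)=\sup_P\ \min_\sigma\ \mathbb E_{\tau\sim P}\,er_m(\sigma,\tau),$$
*where $P$ ranges over environments.*

Only the comparisons between values of $\sigma$ matter, so there are finitely many essentially different measures. The minimax theorem gives
$$e_m(C)=\min_{\Sigma}\ \sup_\tau\ \mathbb E_{\sigma\sim\Sigma}\,er_m(\sigma,\tau),\tag{1}$$
where $\Sigma$ ranges over distributions on measures. Tuning to the worst environment is therefore equivalent to distribution-free learning with a random measure, drawn independently of the task. Our upper bounds construct such measures.

**Proposition 2.1 Leaving one case out.** *Let $\sigma$ be a random definite measure. Suppose that, for every target and every $S\subseteq X$ with $|S|\le m+1$, the expected number of $x\in S$ misclassified by the case-base $S\setminus\{x\}$ is at most $\epsilon(m+1)$. Then $e_m(C)\le\epsilon$.*

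Proof: Draw $m+1$ examples and choose one uniformly as the test example. By definiteness, an example drawn twice is classified correctly. Apply the hypothesis to the set of distinct examples, and use (1). □

For lower bounds, list $X$ in decreasing order of similarity to $x$, breaking ties in a fixed way. Call this order $\prec_x$. The *retrieved* case is the first stored case in the order. When $x$ is understood, $T_z$ denotes the initial segment ending at $z$. If $x$ is positive and the retrieved case is negative, then $CB1(\sigma)$ errs.

**Definition 2.3 Voting rules.** *A voting rule gives the stored cases weights summing to one, and answers positively only if the positive cases have total weight at least $1/2$. The weights are either fixed numbers $w_1\ge\dots\ge w_m\ge0$ assigned in the order $\prec_x$, or are proportional to the values $\sigma(x,y)$ of a positive measure.*

**Proposition 2.2 From initial segments to votes.** *Fix $x$, $\mu$ and $f:X\to\mathbb R$. Suppose $\sum_{y\in T}\mu(y)f(y)\le\Delta$ for every initial segment $T$ of $\prec_x$, where $\Delta\ge0$. Under any voting rule, the weighted mean of $f$ over the stored cases has expectation at most $m\Delta$. In particular, this holds for the value of $f$ at the retrieved case.*

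Proof: Write the expected total weight of a point $y$ in the support as $\mu(y)\omega(y)$. For rank weights, $\omega(y)$ is the average of $m\,\mathbb E\,w_{1+\mathrm{Bin}(m-1,u)}$ over $u\in[\mu(T_y)-\mu(y),\mu(T_y)]$. For proportional weights,
$$\omega(y)=m\,\mathbb E\,\frac{\sigma(x,y)}{\sigma(x,y)+\sum_{i=2}^m\sigma(x,y_i)}.$$
In both cases $\omega$ lies in $[0,m]$ and is non-increasing along $\prec_x$. It is therefore a non-negative combination of indicators of initial segments, with total coefficient at most $m$. □

## 3 Limits of Tuning on Two Ordered Attributes

Identify $N$-bit strings with the integers $0,\dots,2^N-1$. Let $ST_N$ be the space of *decision stumps* on pairs $x=(x_1,x_2)$. These are the tests $x_1\le\theta$ and $x_2\le\theta$, and their complements.

One attribute presents no difficulty. With $\sigma(x,y)=-|x-y|$, only the two cases adjacent to the threshold can be misclassified in Proposition 2.1. The error is thus at most $2/(m+1)$, whatever $N$ is. For two attributes we show that:

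- the sample size must grow polynomially with $N$ (§3.1);
- it must grow exponentially with $1/\epsilon$, until it is exponential in $N$ (§3.2);
- for rectangles, voting cannot remove the dependence on precision (§3.3).

### 3.1 Dependence on precision

Put $R=200m$ and $N=6R^6$. For a string $\alpha$, define a distribution $\nu_\alpha$ as follows. Choose a *level* $i$ uniformly from $\{1,\dots,N\}$. Copy the first $i-1$ bits of $\alpha$, reverse bit $i$, and choose the remaining bits uniformly. The *sign* of the resulting string is its bit at its level, which determines whether it exceeds $\alpha$. Distributions of this kind are familiar from lower bounds for the greater-than function [Vio15].

The environment chooses independent uniform strings $\alpha,\beta$ and sets $\mu=\nu_\alpha\times\nu_\beta$. The target is uniform among $x_1\le\alpha$, $x_2\le\beta$ and their complements. Two examples *agree* if they have the same sign in both attributes.

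Divide the levels into $R$ consecutive blocks of equal length. Let $a(y)$ and $b(y)$ index the blocks containing the two levels of $y$. The examples with a given pair of indices form a *cell*, of mass $R^{-2}$. Given the test example $x$, call a cell $(a,b)$ and its members *inner* if $a>a(x)$ and $b>b(x)$.

The main step shows that, among inner cases, an order cannot favour the correct sign in both attributes at once.

**Proposition 3.1** *For every measure, the retrieved case $y$ satisfies*
$$\Pr[y\text{ is inner and agrees with }x]\le\Pr[y\text{ is inner and disagrees with }x]+4m/R.$$

Proof: For a set $T$ and a cell $Q$, let $D_1(T,Q)$ be the mass in $T\cap Q$ with first sign 0, minus the mass with first sign 1. Define $D_2$ using the second sign. Call $z$ in the support of $\mu$ *regular* if, for every inner cell $Q=(a,b)$,
$$a>a(z)\ \Rightarrow\ |D_1(T_z,Q)|\le R^{-3},\qquad b>b(z)\ \Rightarrow\ |D_2(T_z,Q)|\le R^{-3}.$$

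**a) Most examples are regular.** Given $\alpha,\beta$, draw $z$ from $\mu$ independently of $x$. Condition on $x$, $z$ and their levels, and fix a cell $Q=(a,b)$ with $a>\max(a(x),a(z))$. Condition also on $\beta$ and on the bits of $\alpha$ before block $a$. The remaining bits of $\alpha$ are uniform, and $T_z$ is now fixed. Put
$$g(u)=\nu_\beta\{v: v\text{ has its level in block }b,\ (u,v)\in T_z\},$$
so that $0\le g\le1/R$.

Let $G_i$ be the mean of $g$ over strings sharing their first $i$ bits with $\alpha$. This is a martingale. The mean of $g$ over strings of level $i$ is $2G_{i-1}-G_i$. With $\eta_i=2\alpha_i-1$, we obtain
$$N\,D_1(T_z,Q)=\sum_{i\in\text{block }a}\eta_iG_{i-1}\;-\sum_{i\in\text{block }a}\eta_i(G_i-G_{i-1}).$$
The first sum has orthogonal terms, so its $L^2$ norm is at most $R^{-1}\sqrt{N/R}$. Also $\mathbb E\sum_i(G_i-G_{i-1})^2\le1/(4R^2)$. By Cauchy–Schwarz, the second sum has norm at most $\frac12R^{-1}\sqrt{N/R}$.

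Hence $\mathbb E D_1^2\le9/(4R^3N)$, and $|D_1|>R^{-3}$ with probability at most $9R^3/(4N)$. The same argument applies to $D_2$. There are at most $2R^2$ conditions, so the mass $\gamma$ of irregular examples satisfies
$$\mathbb E\gamma\le 9R^5/(2N)\le1/R.$$

**b) Initial segments are nearly balanced.** Fix $\alpha,\beta,x$ and an initial segment $T$. For each inner cell $Q=(a,b)$, take the last regular $z\in T$ with $a(z)<a$ or $b(z)<b$, and put $T_Q=T_z$. If there is none, put $T_Q=\emptyset$.

One of the signs is balanced on $T_Q\cap Q$ to within $R^{-3}$. The agreeing mass there thus exceeds the disagreeing mass by at most $R^{-3}$. Summed over the cells, this contributes at most $1/R$.

It remains to bound the mass of the sets $(T\setminus T_Q)\cap Q$. Let $z\prec_x z'$ be regular members of their union. The example $z'$ lies in $T$, beyond $T_Q$ for the cell $Q$ of $z$. By the choice of $T_Q$, we have $a(z')\ge a(z)$ and $b(z')\ge b(z)$. The cells of these regular examples therefore form a chain in $\{1,\dots,R\}^2$. Such a chain has fewer than $2R$ cells, and so has mass at most $2/R$.

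In every initial segment, then, the inner agreeing mass exceeds the inner disagreeing mass by at most $3/R+\gamma$. Apply Proposition 2.2 and take expectations. □

**Theorem 3.2 Tuning does not learn stumps.** *If $N\ge6(200m)^6$, then $e_m(ST_N)\ge1/200$.*

Proof: By restricting the example space, we may use the environment above. Let $p$ be the probability that the retrieved case disagrees with $x$. Let $p'$ be the probability that it is inner and agrees.

Group the levels into pairs $\{2k-1,2k\}$, each of which lies within one block. The example $x$ is uniform and independent of its levels. Condition on $x$ and on the two pairs containing its levels. With probability $1/4$, the two bits of $x_1$ in its pair differ, and so do those of $x_2$. Suppose this happens. There are then four equally likely *scenarios* for the levels of $x$, and they give $x$ all four sign patterns.

We couple the scenarios. Draw one version of $\alpha$ for each possible first level of $x$, and one version of $\beta$ for each possible second level. Draw the levels of the $m$ cases once. For each case, draw a first attribute for each version of $\alpha$. If its level precedes the pair of $x_1$, the two distributions coincide, and we use the same value in both. Treat second attributes likewise. Each scenario uses the corresponding versions, and so has the correct conditional distribution.

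With probability at least $1-2m/R$, no case shares a block with $x$ in either attribute. On this event, let $y$ be the first example under $\prec_x$ in the union of the four samples, and choose a scenario containing it.

If $a(y)<a(x)$, then $y$ also occurs in the scenario with the other first level of $x$. It is retrieved in both, with the same first sign, and so disagrees with $x$ in one of them. The same holds if $b(y)<b(x)$. Otherwise $y$ is an inner case retrieved in its scenario.

Thus some scenario retrieves either a disagreeing case or an inner agreeing case. It follows that
$$p+p'\ge\tfrac1{16}(1-2m/R).$$
Proposition 3.1 gives $p'\le p+4m/R$. With $R=200m$, we obtain $p>1/50$. Whenever the retrieved case disagrees, at least one of the four targets makes $x$ positive and that case negative. The error is at least $p/4$. □

The theorem applies to any concept space containing these stumps on arbitrarily large finite grids. For half-planes or axis-parallel rectangles in $\mathbb R^2$, every sample size therefore has an environment in which all measures have error at least $1/200$.

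### 3.2 Dependence on accuracy

The next bound needs only uniform distributions on boxes of unknown shape. The argument resembles the sliding-window lower bounds used in document fingerprinting [SWA03].

**Theorem 3.3** *If $m\le2^{N-2}$, then $e_m(ST_N)\ge1/\bigl(44(\lceil\log m\rceil+2)\bigr)$.*

Proof: Put $n=2^N$, $q=\lfloor n/m\rfloor$ and $W=\lceil\log m\rceil+2$. For $0\le a\le W$, let $B_a$ contain the examples sharing $a$ leading bits with $x_1$ and $N-a$ leading bits with $x_2$. Each $B_a$ has $n$ members. Let $F_a$ be its first $q$ members under $\prec_x$.

The sets $F_a\cap B_{a+1}$ and $F_{a+1}\cap B_a$ are initial segments of $B_a\cap B_{a+1}$, so one contains the other. Hence
$$|F_a\setminus F_{a+1}|\le|F_a\setminus B_{a+1}|+|F_{a+1}\setminus B_a|.$$
Since $|B_0\cap B_W|=n/2^W\le q/2$, the right-hand sides sum to at least $q/2$.

The environment chooses uniformly one of the $2W$ ordered pairs $(a,a')$ of adjacent indices, and then a box of shape $a$. The distribution is uniform on that box. The target halves it along the attribute whose prefix is longer in shape $a'$, with random polarity. The test example $x$ is then uniform, its box is $B_a$, and its side of the target is $B_a\cap B_{a'}$.

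Each member of $F_a$ is retrieved with probability at least
$$\frac mn\Bigl(1-\frac1m\Bigr)^{m-1}\ge\frac1{2eq}.$$
The retrieved case is thus on the wrong side with probability at least $1/(8eW)$. With one of the two polarities this is an error, and $16e<44$. □

### 3.3 Voting

For voting rules we first make the measure indifferent to everything except the order of attribute values. Ramsey's theorem is used similarly in private learning [ALMM19].

We need its product form [GRS90]. Given $a$, $b$, $M$ and a number of colours, the following holds for large $n$. Every colouring of the pairs consisting of an $a$-subset and a $b$-subset of $\{1,\dots,n\}$ is constant on the pairs drawn from some two $M$-element sets.

Identify an $M\times M$ subgrid, preserving order, with $\{1/M,\dots,1\}^2$, where $5$ divides $M$. Let $\mu$ be uniform on it, and let $B=(2/5,3/5]^2$. Define
$$\Delta(x)=\max_T\ \bigl(\mu(T\cap B)-\mu(T)/3\bigr),$$
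where $T$ ranges over initial segments of $\prec_x$, including the empty one.

**Proposition 3.4** *For every $\eta>0$ there are $M,n$ such that every random measure on $\{1,\dots,n\}^2$ has an $M\times M$ subgrid on which $\mathbb E\Delta(x)\le\eta$ for all $x\in B$.*

Proof: Choose a small $\xi$ with $1/\xi$ an integer, and then a large multiple $M$ of $5/\xi$.

For quadruples $(x,z,y,y')$, consider the probability that $y,y'\in T_z$. Colour each pair of sets of at most four attribute values by the list of these probabilities, rounded down to multiples of $1/M$, for the quadruples using exactly those values. Apply the product theorem once for each pair of set sizes. On the resulting subgrid, quadruples with the same order pattern in each attribute have probabilities within $1/M$ of each other.

Fix $x\in B$. For each $z$, put
$$A_z(u)=\mu\bigl(T_z\cap((0,u]\times(2/5,3/5])\bigr),\qquad u=0,1/M,\dots,1.$$
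Let $\ell_z$ be its piecewise linear interpolation at the nodes $0,x_1,z_1,1$. Call $z$ *regular* if $|A_z-\ell_z|\le\xi$ at all these values of $u$, and the same holds with the attributes exchanged.

**a) Most examples are regular.** Let $c(v)$ be the fraction of the column $\{v\}\times(2/5,3/5]$ lying in $T_z$. Between consecutive nodes $p<p'$,
$$A_z(u)-\ell_z(u)=\sum_{p<v\le p'}\lambda_vc(v),\qquad \sum_v\lambda_v=0,\quad|\lambda_v|\le1/M.$$
For distinct $v,v'$ strictly between these nodes, $\mathbb E\,c(v)c(v')$ is within $1/M$ of one constant. At most $3M$ ordered pairs $(v,v')$ are not of this kind. Hence $\mathbb E(A_z(u)-\ell_z(u))^2\le4/M$.

Both functions have slopes at most $1/5$, so regularity follows from an error of at most $\xi/2$ at the multiples of $\xi$. By Chebyshev's inequality, $z$ is irregular with probability at most $32/(M\xi^3)$. Except with probability $64/(M\xi^4)$, the irregular mass is therefore at most $\xi/2$. Assume that it is.

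**b) The bend at $z_1$ is small.** Let $T$ be an initial segment of mass at least $\xi$. Its last $\xi M^2$ members include at least $\xi M^2/2$ regular examples. For large $M$, two of these, $z$ and $z'$, differ by at least $\lambda=\sqrt\xi/2$ in some attribute, say the first. Also $|A_z-A_{z'}|\le\xi$.

Let $k_z$ interpolate $A_z$ at $0,x_1,1$ only. The difference $f_z=\ell_z-k_z$ is a tent function with its apex at $z_1$, so
$$|f_z(u)|\le(1-|u-z_1|)\,|f_z(z_1)|.$$
The same holds for $z'$, and $|f_z-f_{z'}|\le4\xi$. Evaluating at the apex of the higher tent shows that both heights are at most $4\xi/\lambda=8\sqrt\xi$. Thus $|A_z-k_z|\le9\sqrt\xi$.

On either side of $x_1$, the interval $(2/5,3/5]$ occupies at most a third of the length. Since $k_z$ is linear and non-decreasing on each side, $k_z(3/5)-k_z(2/5)\le k_z(1)/3$. Therefore
$$\mu(T\cap B)\le\mu(T_z\cap B)+\xi\le\mu(T)/3+19\sqrt\xi.$$
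The resulting bound also holds when $\mu(T)<\xi$. So $\mathbb E\Delta(x)\le19\sqrt\xi+64/(M\xi^4)$, which can be made at most $\eta$. □

**Theorem 3.5 Voting does not learn rectangles.** *For every $m$ there is an environment of axis-parallel rectangles on a finite planar grid in which every voting rule, with every measure, has expected error at least $1/100$ from $m$ cases.*

Proof: Take $\eta=1/(600m)$. Proposition 3.4 and the minimax theorem give a distribution over subgrids under which $\mathbb E[\mathbf 1_B(x)\Delta(x)]\le\eta$ for every measure. Let the target be $B$.

By Proposition 2.2, the expected positive weight at $x$ is at most $1/3+m\Delta(x)$. By Markov's inequality, the answer is positive with probability at most $2/3+2m\Delta(x)$. Since $\mu(B)=1/25$, the error is at least $1/75-2m\eta=1/100$. □

## 4 Case-Based Learning with Tuned Similarity Measures

Theorem 3.2 gives only a polynomial bound in $N$. For a measure that must serve every task, a simple counting argument gives an exponential one.

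**Proposition 4.1** *For every measure $\sigma$ and every $m\le2^{N-2}$, some task $\tau$ for $ST_N$ has $er_m(\sigma,\tau)\ge1/12$.*

Proof: Let $y(x)$ be a most similar example to $x$ other than $x$. Some non-constant stump is positive on $x$ and negative on $y(x)$. There are $4^N$ examples and fewer than $4\cdot2^N$ such stumps, so one stump does this for every $x$ in a set $A$ of size $m$.

Let $\mu$ choose $x\in A$ uniformly and output $x$ or $y(x)$ with equal probability. A test example lies in $A$ with probability $1/2$, and is then absent from the sample with probability at least $1/2$. Given this, $y(x)$ is present with probability at least $1-e^{-1/2}>1/3$, causing an error. □

We now show that tuning removes this exponential cost. Let $G_{N,d,s}$ consist of the concepts on $d$ attributes of $N$ bits that are constant on the cells of some grid with at most $s$ intervals per attribute. The grid may depend on the concept. This space contains all threshold decision trees with fewer than $s$ tests.

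### 4.1 Rounding similarities

Let $j_a(x,y)$ be the length of the common prefix of $x_a$ and $y_a$. Ordering cases lexicographically by $(j_1,\dots,j_d)$ fails because the first attribute may decide everything. We will round $j_1$ so that many good cases tie, leaving the next attribute a useful choice.

The right amount of rounding depends on the unknown distribution. We therefore round each comparison by a random amount, making each further binary digit of accuracy much rarer. Random rounding is also used to stabilise outputs in reproducible learning [ILPS22]. Here it must work through a single maximum over the cases.

Write $\lfloor j\rfloor_c=2^c\lfloor j/2^c\rfloor$. For $v>0$, let $\mathrm{val}(v)$ be the exponent of the largest power of 2 dividing $v$. A *jump* of a function $\Psi$ on the integers is an $r$ with $\Psi(r)>\Psi(r-1)$.

**Lemma 4.2** *Let $h,w$ be positive integers and let $\Psi:\mathbb Z\to\{0,\dots,2^h-1\}$ be non-decreasing. Suppose that, for all integers $k\ge1$,*
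$$\Psi(r)=v>0,\quad r'\ge r-kw\quad\Longrightarrow\quad\Psi(r')\ge\lfloor v\rfloor_{\mathrm{val}(v)+k}.\tag{2}$$
*Then any $2hw$ consecutive integers contain at most $10h$ jumps.*

Proof: Let the jumps be $r_1<\dots<r_n$, with $n\ge3$. Put $v_i=\Psi(r_i)$ and $u_i=\mathrm{val}(v_i)$. For $i\ge3$, take $k=\lceil(r_i-r_{i-2})/w\rceil$. By (2),
$$\lfloor v_i\rfloor_{u_i+k}\le v_{i-2}<v_{i-1}<v_i.$$
If $k=1$, then $v_{i-1}$ lies strictly between $v_i-2^{u_i}$ and $v_i$, so $u_{i-1}\le u_i-1$. If $k\ge2$, it lies strictly between consecutive multiples of $2^{u_i+k}$, so $u_{i-1}\le u_i+k-1$. In both cases
$$u_i-u_{i-1}\ge3-2k\ge1-2(r_i-r_{i-2})/w.$$
Summing gives $h-1\ge n-2-8h$, so $n\le10h$. □

### 4.2 The measure and its sample complexity

Fix $N,d,s\ge2$ and $0<\epsilon<1$. Put $h=\lceil\log(N+1)\rceil$ and $V=(2Ns(N+1))^d$. Let $H$ be the least power of 2 with $H\ge16dV/\epsilon$. Starting from $w_d=0$, define for $a=d-1,\dots,0$
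$$L_a=2hw_{a+1}+4\log H,\qquad w_a=\lceil40d/\epsilon\rceil L_a.$$

**Definition 4.1 Randomly rounded measure.** *For each attribute $a<d$, draw a shift $r_a$ uniformly from $\{1,\dots,hw_a\}$, and draw $U_a(x,y)$ uniformly from $[0,1]$ for each unordered pair. All draws are independent. Define the coarseness*$$c_a(x,y)=\min\{c\in\mathbb Z_{\ge0}:U_a(x,y)\le2^{\,r_a+(c-2h)w_a}\},$$
*and set $c_d=0$. Put $K_a=\lfloor j_a\rfloor_{c_a}$. Pairs of distinct examples are ranked lexicographically by $(K_1,\dots,K_d)$. Identical pairs rank above all others.*

This measure is symmetric and definite. Note that $c_a\le2h$, and that $c_a=0$ with probability at least $2^{-2hw_a}$ for every shift.

**Theorem 4.3 Quasi-polynomial learning.** *There is an absolute constant $C$ such that, for $N,d,s\ge2$ and $0<\epsilon<1$, we have $e_m(G_{N,d,s})\le\epsilon$ whenever*
$$\log m\ \ge\ \Bigl(\frac{Cd\log N}{\epsilon}\Bigr)^{d-1}\log\frac{Ns}{\epsilon}.$$

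Proof: The recursion gives $L_0\le(2h\lceil40d/\epsilon\rceil+1)^{d-1}\cdot4\log H$. Since $\log H=O(d\log(Ns/\epsilon))$, we may assume $m\ge2^{L_0}$. We apply Proposition 2.1. Sets of size at most $\epsilon(m+1)$ need no argument, so fix a larger set $S$. Then
$$|S|\ge m/H\ge H^3\,2^{2hw_1}.$$

**a) Typical examples.** Split each interval of the target's grid into at most $2N$ dyadic intervals. Their products form at most $(2Ns)^d$ *pieces*, on each of which the target is constant.

For $x\in S$, let $Z$ be the part of $S$ in its piece. For $k\in\{0,\dots,N\}^d$, put
$$B_k=\{y\in S:j_a(x,y)\ge k_a\text{ for all }a\}.$$
Then $Z=B_{k^*}$ for some $k^*$. Call $x$ *typical* if $|Z\cap B_k|\ge2|B_k|/H$ for every $k$.

For fixed $k$, the sets $B_k$ partition $S$ as $x$ varies. Within one of them, each piece contributes at most $2|B_k|/H$ violations. At most $2V|S|/H\le\epsilon|S|/2$ examples are therefore atypical.

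Fix a typical $x$. It suffices to bound its error probability by $\epsilon/2$. Typicality gives
$$|B_k|\ge H\quad\Longrightarrow\quad|(Z\cap B_k)\setminus\{x\}|\ge|B_k|/H.\tag{3}$$

**b) A sufficient condition.** Put $Y_0=S\setminus\{x\}$. Let $Y_a$ contain the members of $Y_{a-1}$ maximising $K_a(x,\cdot)$, and call that maximum $v_a$. Let $E_a$ be the event that $Y_a\cap Z$ contains an example $z$ with $c_{a+1}(x,z)=0$.

On $E_{a-1}$ we have $v_a\ge k^*_a$, so every member of $Y_a$ has $j_a\ge k_a^*$. If $E_0,\dots,E_{d-1}$ all hold, then $Y_d\subseteq Z$, and $x$ is classified correctly.

By (3) with $k=0$, the expected number of examples witnessing $E_0$ is at least $H^2$, for every shift. These examples succeed independently given the shift. Hence $E_0$ fails with probability at most $e^{-H^2}\le1/H$.

**c) Stability of the maximum.** Fix $1\le a<d$, and condition on all draws except $r_a$. Let $\Psi(r)$ be the value that $v_a$ would have at shift $r$. It is non-decreasing.

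If $\Psi(r)=v>0$, a maximising example has coarseness at most $\mathrm{val}(v)$. Reducing the shift by at most $kw_a$ increases that coarseness by at most $k$. Thus (2) holds with $w=w_a$.

By Lemma 4.2, there are at most $10h$ jumps in $(1-L_a,hw_a]$. Each separates $r_a-L_a$ from $r_a$ for at most $L_a$ values of $r_a$. Hence
$$\Pr[\Psi(r_a-L_a)\ne\Psi(r_a)]\le10L_a/w_a\le\epsilon/(4d).\tag{4}$$
Write $c'_a$ for the coarseness at shift $r_a-L_a$.

**d) From $E_{a-1}$ to $E_a$.** Now condition only on the shifts. A *profile* consists of levels $k_1,\dots,k_a\le N$ and non-negative integer bounds $t_1,\dots,t_a\le2h$, with $t_a\le h$. Extend $k$ by zeros. There are at most $V$ profiles.

An example $y\in B_k\setminus\{x\}$ *fits* the profile if $c_b(x,y)\le t_b$ for all $b\le a$. It fits *strongly* if also $c'_a(x,y)\le t_a$. These examples fit independently, with a common probability $\pi$. Because $t_a\le h$, each fits strongly with probability exactly $2^{-L_a}\pi$.

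Call the profile *heavy* if $|B_k|2^{-L_a}\pi\ge1/H$. Except with probability $V/H$, every profile with a strong fit is heavy.

For a heavy profile, $|B_k|\pi\ge H^3\,2^{2hw_{a+1}}$. By (3), the expected number of members of $Z$ that fit it and have $c_{a+1}=0$ is at least $H^2$. Except with a further probability $V/H$, every heavy profile has such a member.

Suppose that $E_{a-1}$ holds, that neither exception occurs, and that $\Psi(r_a-L_a)=v_a$. Choose $y\in Y_{a-1}$ attaining $v_a$ at the reduced shift, with $c'_a(x,y)\le h$. If $v_a>0$, any maximiser qualifies. If $v_a=0$, the witness of $E_{a-1}$ qualifies, since $L_a\le w_a$ gives it $c'_a\le1$.

Form a profile from the levels $j_b(x,y)$ for $b\le a$, with bounds $t_b=c_b(x,y)$ for $b<a$ and $t_a=c'_a(x,y)$. The example $y$ fits it strongly, so it is heavy. Some $z\in Z$ with $c_{a+1}(x,z)=0$ therefore fits it. This gives $K_b(x,z)\ge v_b$ for every $b\le a$. Hence $z\in Y_a$, and $E_a$ holds.

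The total failure probability is at most
$$\frac1H+(d-1)\Bigl(\frac{\epsilon}{4d}+\frac{2V}{H}\Bigr)\le\frac\epsilon2.\qquad\square$$

For stumps at any fixed error below $1/200$, the tuned sample complexity thus lies between $\Omega(N^{1/6})$ and $N^{O(\log N)}$. Theorem 3.3 shows that no bound polynomial in both $N$ and $1/\epsilon$ is possible.

## 5 Similarity Measures and Feature Maps

Stumps are half-planes, so two features express a bias that no similarity measure expresses uniformly in $N$. This section gives a separation in the other direction.

We combine two known devices. Random subsets of lines resist low-dimensional linear representation, by counting sign patterns [AFR85] [BES02] [AMY16]. Incidence between integer points and lines can be tested modulo a small random prime [CLV19]. Our additional observation is that a similarity measure sees two points together. They determine a line, so the measure can use labelling information that a short representation of either point cannot hold.

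Let $L$ be a positive multiple of 400, and put $X_L=\{1,\dots,L\}\times\{1,\dots,2L^2\}$. Consider the $L^3$ lines $v=au+b$ with integers $1\le a\le L$ and $1\le b\le L^2$. Each contains $L$ points of $X_L$.

**Definition 5.1 Labelled lines.** *A labelling $\chi$ assigns a bit to each incident line and point. The space $C_\chi$ contains, for each line $\ell$, the concept equal to $\chi(\ell,\cdot)$ on $\ell$ and zero elsewhere.*

Two positive examples determine the concept, so $C_\chi$ has VC dimension at most two.

**Proposition 5.1** *For every $\chi$ and $0<\epsilon<1$, we have $e_m(C_\chi)\le\epsilon$ for all $m\ge m_0$, where*
$$m_0=O\bigl(\epsilon^{-3}\log^2L\ \log^2((\log L)/\epsilon)\bigr).$$

Proof: Say that distinct $x,y$ *conflict* if they lie on a line $\ell$ of the family and $\chi(\ell,x)\ne\chi(\ell,y)$. Choose $p$ uniformly among the first $q=\lceil4\log(2L^2)/\epsilon\rceil$ primes. Choose independent uniform $\xi(x,y)\in(0,1)$ for unordered pairs. Put $\sigma(x,x)=3$, and for $x\ne y$ put
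$$\sigma(x,y)=\xi(x,y)+\begin{cases}2&\text{if }x\equiv y\pmod p\text{ and they do not conflict},\\1&\text{if }x\equiv y\pmod p\text{ and they conflict},\\0&\text{otherwise}.\end{cases}$$

Fix a target line and a set $S$ as in Proposition 2.1. Call a point *spurious* if it is off the line but satisfies its equation modulo $p$. A non-zero value of $v-au-b$ has at most $\log(2L^2)$ prime factors. The expected number of spurious points in $S$ is therefore at most $\epsilon|S|/4$.

Fix $p$, and let $Q$ be the part of $S$ in one residue class. If this class does not satisfy the equation, all its members are negative, and a mistake is possible only when $|Q|=1$.

Otherwise, split $Q$ into the positive points $Q^+$, the negative points on the line $Q^-$, and the spurious points $Q^0$. Every member of $Q^+$ conflicts with every member of $Q^-$, and there are no conflicts within either set.

- If $|Q^-|\ge2$, each member of $Q^-$ retrieves a case from $Q^-\cup Q^0$, and is classified correctly.
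- If $|Q^+|\ge2$, each member of $Q^+$ retrieves uniformly from the other members of $Q^+$ together with some subset of $Q^0$. Its error probability is at most $|Q^0|/(|Q^+|-1+|Q^0|)\le|Q^0|/|Q^+|$.

Counting singletons and all of $Q^0$ as mistakes gives at most $2+2|Q^0|$ expected mistakes in $Q$. There are $p^2$ classes, so the expected total is at most $2\,\mathbb Ep^2+\epsilon|S|/2$. Since $p=O(q\log q)$, Proposition 2.1 gives the result. □

For the lower bound we use Warren's theorem [War68]. If $I\ge k$, then $I$ real polynomials of degree at most two in $k$ variables realise at most $(8eI/k)^k$ sign patterns without zeros.

**Theorem 5.2 A bias that short feature maps cannot express.** *For every positive multiple $L$ of 400 there is a labelling $\chi$ with the following property. Consider the environment that chooses a line uniformly, together with its concept and the uniform distribution on its points. For every feature map $\phi:X_L\to\mathbb R^{L/400}$, the best affine halfspace for each task has average error greater than $1/4$. Nevertheless, $e_m(C_\chi)\le\epsilon$ for some $m=\mathrm{poly}(\log L,1/\epsilon)$.*

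Proof: There are $I=L^4$ incidences, all equally weighted by the environment. The predictions on them are the signs of the polynomials $\langle w_\ell,\phi(x)\rangle-\theta_\ell$. Small changes to the thresholds remove zeros without changing any prediction.

With $D=L/400$, there are $L^3(D+1)+2L^3D\le I/100$ variables. Warren's theorem allows at most $(800e)^{I/100}<e^{0.08I}$ prediction patterns.

Choose $\chi$ uniformly. By Hoeffding's inequality, a fixed pattern has error at most $1/4$ with probability at most $e^{-I/8}$. A union bound leaves a labelling on which every pattern has larger error. The last claim is Proposition 5.1. □

Unbounded dimension does not restore a large margin. Suppose that features and weights of norm at most one classify all but an average fraction $1/8$ of the examples with margin $\gamma$. A normalised Gaussian projection to $D=L/400$ dimensions preserves each inner product in expectation, with variance at most $2/D$. By Chebyshev's inequality, some projection has average error at most $1/8+2/(D\gamma^2)$. Theorem 5.2 therefore forces $\gamma<80/\sqrt L$.

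## 6 Conclusions

Prior knowledge held in a similarity measure behaves differently from prior knowledge held in a feature map. It can make a concept space easy although every adequate feature map is exponentially larger than the case-base (Theorem 5.2). Yet no sample size lets it learn stumps on two real attributes under all priors (Theorem 3.2), and voting does not overcome the obstacle for rectangles (Theorem 3.5).

This bears on the closing suggestion of [GB95], that manipulation of the measure can bring most forms of learning into a case memory. For a learner that keeps every case, some of that manipulation must use the current task's data. Learning the weights, as in [WG94], and replacing attribute values by sample ranks [DGL96] both do so, and both lie outside our lower bounds. No amount of advance tuning can replace this dependence on the data. At finite precision, however, tuning reduces its absence from an exponential cost to a quasi-polynomial one, for fixed accuracy and a fixed number of attributes.

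Three questions remain. We have not closed the gap between $N^{1/6}$ and $N^{O(\log N)}$ for stumps. The labelling in Theorem 5.2 is obtained by counting, so its measure is not shown to be efficiently computable. Finally, we have no combinatorial characterisation of all concept spaces with small tuned error. Our results show that neither VC dimension nor feature dimension can provide one.
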